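# Density Functional Estimation near a Curved Graph: Exact Width Thresholds for Integer Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Oh and Viswanath designed nearest neighbor estimators of $\int f^\alpha$ and of the Rényi entropy for samples that lie close to a lower dimensional manifold. We determine how close the samples can lie before every estimator fails. Our model is a Lipschitz density with polynomially bounded tails, compressed to a small width around the graph of an unknown map $\mathbb R^m\to\mathbb R^q$ with bounded second derivatives. For all $m,q$ and every integer $\alpha\ge2$, we show that $\int f^\alpha$ can be estimated with vanishing relative error, uniformly over widths at least $s_n$, if and only if $s_n\gg n^{-2/m}(n\log^\nu n)^{-1/\kappa}$. The constants $\kappa$ and $\nu$ are explicit and depend on the order, the dimension and the codimension. For non-integer orders the limit is $n^{-2/m+o(1)}$. For $\int f^2$ near a plane curve the threshold is $n^{-3}/\log n$, whereas the estimators of Gao, Oh and Viswanath with $k\ge4$ neighbors and a bounded kernel already fail at width $n^{-2}/\log^5n$.

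## 1 Introduction

Two basic functionals of a probability density $f$ on $\mathbb R^d$ are the integral of a power and the Rényi entropy,

$$J_\alpha(f)=\int f^\alpha,\qquad H_\alpha(f)=\frac{\log J_\alpha(f)}{1-\alpha},\qquad \alpha>0,\ \alpha\ne1. \tag{1}$$

Their estimation from $n$ samples has a well developed minimax theory, over smoothness balls [6, 7] and over discrete alphabets [8]. In both settings integer orders are easier than the others. This theory does not cover densities that concentrate near a lower dimensional set, because the smoothness norms of such densities blow up.

Gao, Oh and Viswanath [1], building on [2, 3, 4], address such densities by fitting a Gaussian to the nearest neighbors of each sample. Under a boundedness ansatz, they prove consistency for a fixed twice continuously differentiable density. Their simulations of $J_2$ and $J_3$ show large gains for Gaussians with correlation close to one. This raises the question of how far the gain can be pushed: given $n$ samples, how thin can the density be?

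The limitations known in this regime concern particular estimators. Classical nearest neighbor estimators of mutual information need a number of samples exponential in the information [3], and the breakdown of one of them is analyzed for a Gaussian channel in [5]. We know of no earlier bound on the width for $J_\alpha$ that applies to all estimators.

We answer the question for graphs with bounded second derivatives, in every dimension and codimension. Even from noiseless samples, an $m$-dimensional manifold of this regularity can be located only to within about $n^{-2/m}$ [9]. We show that every integer order can be estimated at polynomially smaller widths, and we find the threshold exactly, logarithms included. The information at these widths comes from rare tuples of samples that nearly satisfy several affine relations at once.

The closest techniques come from variance estimation in regression with random design, where close pairs of samples are used [10]. Dobriban, Mukherjee, Robins and Wang [11] and Aronow and Lopatto [12] correct the difference of a close pair by interpolating at other nearby samples. For $\alpha=2$ and $m\ge2$ our contrast is essentially theirs, and the width $n^{-3/m}$ can be read off their bias bounds. The lower bound of [12], for noise of constant size, also uses local interpolation and connected components of the design. Our hard noise densities use the classical fact that low order autocorrelations can miss the phases of a sparse spectrum (see [13]). The new parts are the lower bound, the contrasts for higher orders and codimensions, and the logarithmic factors.

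The paper proceeds as follows.

- Section 2 defines the model and the threshold, and states the lower bound.
- Section 3 constructs an estimator that works at all widths above the threshold.
- Section 4 shows that, for $J_2$ near a plane curve, the estimators of [1] miss the threshold by a factor of about $n$.
- Section 5 discusses the assumptions, and Sections 6–8 contain the proofs.

## 2 Thin Densities and a Lower Bound on the Width

Fix $m,q\ge1$, $d=m+q$, an order $\alpha$, and constants $M$ and $D>d/\min(\alpha,1)$. Let $\Psi_M$ be the set of $M$-Lipschitz probability densities on $\mathbb R^m\times\mathbb R^q$ with $\psi(z)\le M(1+|z|)^{-D}$. Let $\mathcal G$ be the set of $C^2$ maps $g:\mathbb R^m\to\mathbb R^q$ whose second partial derivatives are bounded by 1. We observe $n$ i.i.d. samples $(X_i,Y_i)$ from

$$f_{\psi,g,\sigma}(x,y)=\sigma^{-q}\,\psi\Big(x,\frac{y-g(x)}{\sigma}\Big),\qquad \psi\in\Psi_M,\quad g\in\mathcal G. \tag{2}$$

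Thus $Y=g(X)+\sigma\xi$ with $(X,\xi)\sim\psi$, and $H_\alpha(f_{\psi,g,\sigma})=H_\alpha(\psi)+q\log\sigma$. We write $\mu$ for the density of $X$. Experiments I–III of [1] have this form, with $\psi$ Gaussian, $g$ linear, and $(m,q)=(1,1)$ or $(3,3)$.

We say that the order $\alpha$ is *estimable at width $s_n$* if there are estimators $\widehat H_n$, possibly randomized, such that for every $\eta>0$,

$$\sup_{\psi\in\Psi_M,\ g\in\mathcal G,\ \sigma\ge s_n}\mathbb P\big(|\widehat H_n-H_\alpha(f_{\psi,g,\sigma})|>\eta\big)\to0 .$$

This is the same as estimating $J_\alpha$ with vanishing relative error.

### 2.1 The threshold

For an integer $\ell\ge2$, put

$$r=\min(q,\ell-1),\qquad p=\ell-1-r,\qquad u=\max(m-p,0). \tag{3}$$

Let $\nu=u$ if $r=m$ and $\nu=0$ otherwise, and define

$$\kappa=\frac{m(\ell-1)+u\min(r,m)}2,\qquad \sigma_n^{(\ell)}=n^{-2/m}\,(n\log^\nu n)^{-1/\kappa}. \tag{4}$$

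| $(m,q)$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|
| $(1,1)$ | $n^{-3}/\log n$ | $n^{-3}$ | $n^{-8/3}$ |
| $(1,2)$ | $n^{-3}/\log n$ | $n^{-8/3}$ | $n^{-8/3}$ |
| $(2,1)$ | $n^{-3/2}$ | $n^{-7/5}$ | $n^{-4/3}$ |
| $(2,2)$ | $n^{-3/2}$ | $n^{-5/4}(\log n)^{-1/2}$ | $n^{-5/4}(\log n)^{-1/4}$ |
| $(3,3)$ | $n^{-1}$ | $n^{-5/6}$ | $n^{-7/9}(\log n)^{-1/3}$ |

*Table 1: Values of $\sigma_n^{(\ell)}$.*

Both proofs reach (4) through the following functions of $\rho\in(0,1/2]$:

$$\Lambda(\rho)=\int_\rho^1s^{m-1-r}\,ds,\qquad \tau(\rho)=\rho^{m(\ell-1)}\big(\rho^r\Lambda(\rho)\big)^u\asymp\rho^{2\kappa}\log^\nu(1/\rho). \tag{5}$$

The threshold is chosen so that $n\tau(\rho)\asymp1$ when $\rho^2=n^{2/m}\sigma_n^{(\ell)}$.

Here is an informal reading of (5). Magnify the design by $n^{1/m}$. On a ball of radius $\rho$, the map $g$ is then affine up to the noise level. A given sample shares such a ball with $\ell-1$ others with probability about $\rho^{m(\ell-1)}$. To expose all $q$ coordinates of the noise, these points must nearly satisfy $r$ affine relations. This leaves $u$ directions that they do not span. In each of those directions the slope of $g$ must be cancelled using one more sample, at a cost of $\rho^r\Lambda(\rho)$ in probability.

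### 2.2 Lower bound for all estimators

**Theorem 1.** *There is $M_0=M_0(m,q,D)$ such that the following holds for $M\ge M_0$. Let $\ell\ge2$ be an integer, let $\alpha$ be either $\ell$ or a positive non-integer, and let $0<B<\infty$. There are $\psi_0,\psi_1\in\Psi_M$ with $\Delta=|H_\alpha(\psi_0)-H_\alpha(\psi_1)|>0$ such that, for all large $n$ and all $\sigma\le B\sigma_n^{(\ell)}$,*

$$\inf_{\widehat H}\ \max_{\theta\in\{0,1\}}\ \sup_{g\in\mathcal G}\ \mathbb P\big(|\widehat H-H_\alpha(f_{\psi_\theta,g,\sigma})|\ge\Delta/2\big)\ge\frac13 .$$

The estimator may know $\sigma$. Under $\psi_0$ and $\psi_1$ the noise is independent of $X$, and $X$ has the same smooth density. The hard densities are bounded and twice continuously differentiable. The proof is in Section 6.

## 3 Estimator Based on Nearly Dependent Tuples

For $x\in\mathbb R^m$ and $t=(t_1,\dots,t_\ell)\in(\mathbb R^q)^\ell$ with $\sum_jt_j=0$, define the spectrum of order $\ell$,

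$$T_{x,t}(\psi)=\prod_{j=1}^\ell\int\psi(x,y)\,e^{\mathrm i\,t_j\cdot y}\,dy . \tag{6}$$

These numbers determine $J_\ell(\psi)$. We estimate them from linear combinations of the $Y_i$ in which $g$ cancels.

### 3.1 The contrasts

Suppose $s_n/\sigma_n^{(\ell)}\to\infty$. Choose $\rho,\delta\to0$ with

$$\rho^2n^{-2/m}=o(s_n),\qquad n\,\delta^{m(r+1)}\,\tau(\rho)\to\infty. \tag{7}$$

By (5), one can take $\rho^2=b_n^{1/2}n^{2/m}\sigma_n^{(\ell)}$ and $\delta=1/\log b_n$, where $b_n=\min(s_n/\sigma_n^{(\ell)},\log n)$.

Call $t$ *regular* if $t_1,\dots,t_r$ are linearly independent. Then $t_j=-\sum_{i\le r}b_{ij}t_i$ for $j>r$, with unique real coefficients $b_{ij}$. Let $I$ consist of the first $m-u$ of the indices $r+1,\dots,\ell-1$, together with $\ell+1,\dots,\ell+u$. Thus $|I|=m$.

For a tuple of samples, relabeled $1,\dots,\ell+u$, set $z_j=n^{1/m}(X_j-X_\ell)$. The tuple is *good* if:

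- $|z_j|\le\rho$ for $r<j<\ell$, and $\rho\le|z_j|\le1$ for $j>\ell$;
- $(z_j)_{j\in I}$ is a basis of $\mathbb R^m$;
- for each $i\le r$,

$$z_i=\sum_{r<j<\ell}b_{ij}z_j+\sum_{j\in I}a_{ij}z_j\qquad\text{with}\qquad |a_{ij}|\le\frac{\delta\rho^2}{(|z_j|\vee\rho)^2}. \tag{8}$$

Put $t_j=0$ for $j>\ell$. Define weights $c_j=t_j-\sum_{i\le r}a_{ij}t_i$ for $j\in I$, $c_j=t_j$ for the other $j\ne\ell$, and $c_\ell=-\sum_{j\ne\ell}c_j$. The *contrast* of the tuple is $W=\sum_jc_j\cdot Y_j$.

To obtain independent contrasts, keep a Poisson$(n/2)$ number of the samples. This is possible with probability tending to one. Take the cells of a cubic grid of side $3n^{-1/m}$ that lie within distance $\delta$ of $x$. A cell is *usable* if it holds exactly $\ell+u$ of the kept design points and they form a good tuple in some order. Each usable cell supplies one contrast, computed from the first such order.

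**Lemma 3.1.** *Fix $x$ and a regular $t$. Let the samples come from $f_{\psi_n,g_n,\sigma_n}$, where $\sigma_n\ge s_n$, $g_n\in\mathcal G$, and $\psi_n\in\Psi_M$ converges uniformly to $\psi$. Suppose the marginal of $\psi$ satisfies $\mu(x)>0$. Then the empirical law of $W/\sigma_n$ over the usable cells converges weakly, in probability, to the law of $\sum_{j\le\ell}t_j\cdot\xi_j$, where the $\xi_j$ are i.i.d. with density $\psi(x,\cdot)/\mu(x)$.*

### 3.2 Rényi entropy estimator

Let $\widehat\mu$ be the box kernel estimate of $\mu$ with bandwidth $n^{-1/(2m)}$, clipped at the supremum of $\mu$ over the class. Fix a finite set $E\subset\mathbb R^m$ with $\inf_{\psi\in\Psi_M}\max_E\mu>0$. Let $\widehat\sigma$ be the median of $|W|$, for one fixed regular $t$, at the point of $E$ where $\widehat\mu$ is largest. Set

$$\widehat T_{x,t}=\widehat\mu(x)^\ell\times\big(\text{average of }e^{\mathrm iW/\widehat\sigma}\text{ over the usable cells for }(x,t)\big).$$

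An empty median is 1 and an empty average is 0.

List a countable dense set of pairs $(x,t)$ with $t$ regular, and write $T_i,\widehat T_i$ for the corresponding quantities. For integer $\alpha$ use $\ell=\alpha$. For non-integer $\alpha$, merge the lists for all $\ell\ge2$. Let $\widehat\psi$ minimize $\sum_i2^{-i}|T_i(\cdot)-\widehat T_i|$ to within $1/n$ over $\Psi_{M'}$, where the constant $M'$ is specified in Section 7. The estimator is

$$\widehat H_n=H_\alpha(\widehat\psi)+q\log\widehat\sigma. \tag{9}$$

**Theorem 2.** *An integer order $\alpha\ge2$ is estimable at width $s_n$ if $s_n/\sigma_n^{(\alpha)}\to\infty$. A non-integer order $\alpha>0$ is estimable at width $s_n$ if $s_n/\sigma_n^{(\ell)}\to\infty$ for every $\ell\ge2$. In both cases (9) is a suitable estimator.*

The proof is in Section 7. Together the two theorems give the following characterization.

**Corollary 3.2.** *Let $M\ge M_0$. An integer order $\alpha\ge2$ is estimable at width $s_n$ if and only if $s_n/\sigma_n^{(\alpha)}\to\infty$. A non-integer order $\alpha>0$ is estimable at width $s_n$ if and only if $s_nn^{2/m+\eta}\to\infty$ for every $\eta>0$.*

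Indeed, if $s_n/\sigma_n^{(\ell)}$ is bounded along a subsequence, then Theorem 1 applies along it. Since $\kappa\ge m(\ell-1)/2$, the condition for non-integer orders is equivalent to the one in Theorem 2.

## 4 Comparison with $k$-NN Bandwidth Estimators

The two estimators of $J_2$ in [1] are constant multiples of $n^{-1}\sum_i\widehat f_i$, where $\widehat f_i$ estimates the density at the $i$-th sample from its $\lceil\log n\rceil$ nearest neighbors. The bandwidth is the distance to the $k$-th neighbor, with $k$ between 4 and 8 recommended. The first estimator uses a kernel density estimate (KDE). The second, called $k$-LNN, uses a weighted Gaussian fit. Curvature puts a ceiling on both.

**Proposition 4.1.** *Let $m=q=1$ and $g(x)=x^2/2$. Let $\psi\in\Psi_M$ be a product density with $\mu$ supported in $[0,1]$. For fixed $k\ge4$, let $\widehat J_2$ be the $k$-LNN estimator, or the KDE estimator with a bounded kernel. Then $\widehat J_2=O_P(n^2\log^{9/2}n)$ uniformly in $\sigma$. In particular, $\widehat J_2/J_2\to0$ in probability if $\sigma\le n^{-2}\log^{-5}n$.*

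Up to logarithms, these estimators therefore need at least $\sigma^{-1/2}$ samples, while the optimal number is $\sigma^{-1/3}$. The proof is in Section 8.

## 5 Discussion

Theorem 1 applies to every model that contains (2). Theorem 2 uses the graph structure and a known splitting of the coordinates. It gives consistency without a rate, and we have not tried to make the estimator computationally efficient.

The tail condition matters. The hard noise densities have moments of all orders, but they do not have exponential tails. With exponential tails the characteristic function is analytic, and the spectrum of order three already determines a density up to translation. We make no claim about the exact thresholds for such classes, or for maps with more than two derivatives.

## 6 Proof of Theorem 1

In this section $C$ denotes constants that do not depend on $n$ or on the parameters $\varepsilon$ and $A$ introduced below. Fix an integer $N>4\kappa/m$.

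### 6.1 Two noise densities

Let $\mu$ be a smooth density supported in $[0,1]^m$. Let $w$ be a Schwartz probability density on $\mathbb R^q$ whose Fourier transform is supported in $[-1,1]^q$. For example, normalize the squared modulus of the Fourier transform of a smooth function supported in $[-\frac12,\frac12]^q$.

Choose $t_1,\dots,t_{\ell-1}\in\mathbb R^q$ linearly independent over $\mathbb Q$, with $t_j$ equal to the standard basis vector $e_j$ for $j\le r$. Put $t_\ell=-\sum_{j<\ell}t_j$. An integer combination $\sum_jn_jt_j$ then vanishes exactly when $n_1=\dots=n_\ell$. For $\theta\in\{0,1\}$ define

$$S_\theta(y)=(-1)^\theta\cos(Kt_1\cdot y)+\sum_{j=2}^\ell\cos(Kt_j\cdot y),\qquad \phi_\theta=w\,(1+\varepsilon S_\theta),\qquad \psi_\theta(x,y)=\mu(x)\phi_\theta(y).$$

Fix $K$ so large that

$$K\Big|\sum_jn_jt_j\Big|_\infty\ge N+1\quad\text{whenever }\sum_j|n_j|\le N\text{ and the integers }n_j\text{ are not all equal}, \tag{10}$$

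and also $\int w^\alpha(S_0^\ell-S_1^\ell)\ne0$.

To see that the second requirement can be met, expand $S_\theta^\ell$ in exponentials and let $K\to\infty$. Terms of nonzero frequency contribute $o(1)$ by the Riemann–Lebesgue lemma. Terms with all $n_j=0$ do not depend on $\theta$. The remaining terms have all $n_j=1$ or all $n_j=-1$, and they give the limit $2^{2-\ell}\,\ell!\int w^\alpha>0$.

By (10), $K\ge N+1$ and $\int wS_\theta=0$. When $|\varepsilon S_\theta|\le\frac12$ and $|\varepsilon\nabla S_\theta|\le1$, we have $\psi_\theta\in\Psi_{M_0}$, with $M_0$ depending only on $\mu,w,D$. Moreover,

$$J_\alpha(\psi_0)-J_\alpha(\psi_1)=\Big(\int\mu^\alpha\Big)\sum_{j\ge0}\binom\alpha j\varepsilon^j\int w^\alpha(S_0^j-S_1^j).$$

This power series converges near zero. Its coefficient of $\varepsilon^\ell$ is nonzero, because $\binom\alpha\ell\ne0$. Hence $\Delta>0$ for all sufficiently small $\varepsilon>0$.

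We will construct a prior on $\mathcal G$ under which the two laws of the sample have total variation distance at most $C\varepsilon+o(1)$. For small fixed $\varepsilon$ and large $n$ this is below $1/3$, and Le Cam's testing bound gives the theorem.

### 6.2 Rescaling and the prior

It suffices to treat $\sigma=B\sigma_n^{(\ell)}$, since multiplying $Y$ by a factor below one keeps $g$ in $\mathcal G$. Magnify $x$ by $n^{1/m}$ and $y$ by $n^{2/m}$, which preserves $\mathcal G$. The design now lies in a cube $\Omega$ of volume $n$. The width becomes $\rho^2=n^{2/m}\sigma$, and

$$n\tau(\rho)\le C,\qquad n\rho^{2\kappa}\le C. \tag{11}$$

Let $\mathcal X$ be a Poisson process on $\mathbb R^m$ of constant intensity $\lambda=2\|\mu\|_\infty$. Reveal $\mathcal X$ and the values

$$y_x=g(x)/\rho^2+\xi_x,\qquad x\in\mathcal X\cap\Omega,$$

where the $\xi_x$ are i.i.d. with density $\phi_\theta$. Thinning produces a Poisson$(2n)$ number of samples from the original model, and this number is at least $n$ with probability tending to one. So it suffices to bound the total variation distance in this experiment.

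Let $\varphi$ be smooth and supported in $[-1,1]^m$, with $\sum_{\mathbf j\in\mathbb Z^m}\varphi(\cdot-\mathbf j)=1$. Put $\gamma=1/(2m^2r)$. For dyadic $h\le1$, set

$$\omega(h)=h^\gamma+\min(h/\rho,\rho/h)^\gamma,\qquad\text{so that}\qquad\sum_h\omega(h)\le C.$$

An *atom* is a function $c_0h^2\omega(h)\,(\varphi P)(x/h-\mathbf j)$, where $P$ is a monomial of degree at most two. Let each coordinate of $g$ be the sum of all atoms, with independent coefficients drawn from a fixed smooth density supported in $[-1,1]$. The series converges in $C^2$. For a small constant $c_0$, we always have $g\in\mathcal G$.

For a finite linear combination $v$ of atoms, let $\|v\|$ be the infimum of the $\ell^1$ norms of its coefficient vectors. We need two kinds of such functions.

**(a) Cut-off polynomials.** Let $P$ have degree at most two, let $x_0\in\mathbb R^m$, and let $0<R\le1$. There is $v=P\chi$, with $\chi=1$ for $|x-x_0|\le R/2$ and $\chi=0$ for $|x-x_0|\ge R$, such that

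$$\|v\|\le CR^{-2-\gamma}\sup_{|x-x_0|\le R}|P|.$$

To construct it, take the largest dyadic $h\le R/(5\sqrt m)$. Let $\chi$ be the sum of the $O(1)$ functions $\varphi(\cdot/h-\mathbf j)$ whose supporting cubes meet the smaller ball. Expand $P$ in the local monomials on each cube, and use $\omega(h)\ge h^\gamma$.

**(b) Plateaus.** Let $Q$ have at most $N$ points, and let $1\le A\le\rho^{-1/2}$. There is $v$ equal to 1 on $Q$, and equal to 0 at distance at least $A\rho/N$ from $Q$, with $\|v\|\le C/(A\rho^2)$. The construction is the same, now with $h\asymp A\rho$ and $\omega(h)\ge A^{-\gamma}/C$.

### 6.3 Configurations that constrain $g$

The first lemma says that the value of $g$ at a point can be changed cheaply while its values on a given set stay fixed, unless the point lies in a small region.

**Lemma 6.1.** *Let $\mathcal Z=\{0,z_1,z_2,\dots\}\subset\mathbb R^m$, with $0<|z_1|<|z_2|<\cdots$. Put*

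$$h_j=|z_j|\wedge1,\qquad \beta=\tfrac12\big|\det(z_1/|z_1|,\dots,z_m/|z_m|)\big|,$$

*and suppose $\beta>0$. For each $A\ge1$ there is a parallelepiped $\mathcal D_A(\mathcal Z)$, depending measurably on $\mathcal Z$, with*

$$\operatorname{vol}\mathcal D_A(\mathcal Z)\le C\,(\beta^mh_{m+1})^{-m\gamma}\prod_{j=1}^m\frac{A^2\rho^2}{h_j\vee\rho},$$

*and with the following property. If $|x|\le A\rho$ and $x\notin\mathcal D_A(\mathcal Z)$, then some $v$ vanishing on $\mathcal Z$ satisfies $|v(x)|>A\rho^2\|v\|$.*

Call $x_0\in\mathcal X\cap\Omega$ *$A$-bad* if there are $\ell-1$ other distinct points $x_1,\dots,x_{\ell-1}\in\mathcal X$, all within distance $A\rho$ of $x_0$, such that

$$x_i-x_0\in\mathcal D_A\big((\mathcal X\setminus\{x_1,\dots,x_r\})-x_0\big)\qquad\text{for all }i\le r .$$

**Lemma 6.2.** *The expected number of $A$-bad points is at most $CA^{2m(\ell-1)}\,n\tau(\rho)$.*

We prove both lemmas after completing the main argument.

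### 6.4 Proof of indistinguishability

Join two points of $\mathcal X\cap\Omega$ if their distance is less than $\rho^{1/2}$, and call the connected components *groups*. The probability that some group has more than $N$ points is at most $Cn\rho^{mN/2}$, which tends to zero by (11). Condition on a realization of $\mathcal X$ with no such group.

Replace $\phi_0$ by $\phi_1$ one group at a time. Write $\mathbf g=(g(x)/\rho^2)_{x\in\mathcal X\cap\Omega}$. At the step for a group $G$, the two densities of $y=(y_x)$ differ by $\mathbb E_gF(y-\mathbf g)$, where

$$F(y)=\Big(\prod_{x\in G}\phi_0(y_x)-\prod_{x\in G}\phi_1(y_x)\Big)\,\Gamma(y_{G^c})$$

and $\Gamma$ is a product of copies of $\phi_0$ and $\phi_1$.

Expand the cosines. Each term assigns to every $x\in G$ a label in $\{0,\pm1,\dots,\pm\ell\}$. Label $0$ has frequency $\zeta_x=0$, and label $\pm j$ has frequency $\zeta_x=\pm Kt_j$. For $Q\subset G$, let $n_j(Q)$ be the number of labels $+j$ in $Q$ minus the number of labels $-j$. Terms with $n_1(G)$ even cancel. So $F$ is a combination of at most $(2\ell+1)^N$ functions

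$$F_\zeta(y)=\Gamma(y_{G^c})\prod_{x\in G}w(y_x)e^{\mathrm i\zeta_x\cdot y_x},\qquad n_1(G)\text{ odd}.$$

The coefficients have modulus at most $\varepsilon$, and $\|F_\zeta\|_1=1$.

**Step 1: a direction of oscillation.** Let $1\le A\le\rho^{-1/2}$, and suppose $G$ has no $A$-bad point. We claim that for each remaining term there are a coordinate $i\le q$ and a function $v$ such that

$$v=0\text{ on }(\mathcal X\cap\Omega)\setminus G,\qquad |v|\le1\text{ on }G,\qquad \|v\|\le\frac C{A\rho^2},\qquad \Big|\sum_{x\in G}v(x)\,\zeta_x\cdot e_i\Big|\ge N+1. \tag{12}$$

Split $G$ into connected components at the smaller range $A\rho/N$. Each has diameter at most $A\rho$, and some component $Q$ has $n_1(Q)$ odd. If the $n_j(Q)$ are not all equal, the plateau on $Q$ satisfies (12) by (10).

Otherwise every $n_j(Q)$ is odd. Then $Q$ contains distinct points $x_1,\dots,x_\ell$, where $x_j$ has label $\pm j$. The point $x_\ell$ is not $A$-bad. So Lemma 6.1, with the origin placed at $x_\ell$, gives $v$ vanishing on $\mathcal X\setminus\{x_1,\dots,x_r\}$ with $\max_{i\le r}|v(x_i)|>A\rho^2\|v\|$. Normalize this maximum to 1, and let $i$ attain it. Since $\zeta_{x_j}=\pm Ke_j$ for $j\le r$, the sum in (12) has modulus $K\ge N+1$. This proves the claim.

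**Step 2: integration by parts.** Fix an integer $L>\max\{2m(\ell-1),4\kappa\}$, and let $V=(v(x)e_i)_{x\in\mathcal X\cap\Omega}$. By (12) and the Fourier support of $w$, the Fourier transform of $F_\zeta$ vanishes at every frequency $\zeta'$ with $|\langle\zeta',V\rangle|<1$.

Choose $\Phi$ on $\mathbb R$ whose Fourier transform is smooth and equals $(\mathrm is)^{-L}$ for $|s|\ge1$. This transform and its derivative are in $L^2$, so $\Phi\in L^1$. The function $U=\int F_\zeta(\cdot-sV)\,\Phi(s)\,ds$ then satisfies

$$\partial_V^LU=F_\zeta,\qquad\|U\|_1\le\|\Phi\|_1 .$$

By (12), there is a finitely supported shift $b$ of the prior coefficients, with $\|b\|_1\le C/A$, that moves $\mathbf g$ by $V$. Let $\varpi$ be the joint density of the coefficients involved. It is a product density, so each mixed partial derivative of order $L$ has $L^1$ norm at most $C$. Hence $\|\partial_b^L\varpi\|_1\le C\|b\|_1^L$. Condition on the other coefficients and integrate by parts $L$ times along $b$. This gives

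$$\|\mathbb E_gF_\zeta(\cdot-\mathbf g)\|_1\le\|U\|_1\,\|\partial_b^L\varpi\|_1\le CA^{-L}. \tag{13}$$

**Step 3: summation.** Let $A$ range over $1,2,4,\dots,A_*$, where $A_*$ is the largest power of two not exceeding $\rho^{-1/2}$. If $G$ has a 1-bad point, use the trivial bound $C\varepsilon$. Otherwise apply (13) with the largest $A$ for which $G$ has no $A$-bad point. Then either $A=A_*$ or $G$ has a $2A$-bad point. In all cases, the step for $G$ changes the law in total variation by at most

$$C\varepsilon\Big(A_*^{-L}+\sum_AA^{-L}\,\mathbf 1\{G\text{ has an }A\text{-bad point}\}\Big).$$

Sum over the groups and average over $\mathcal X$. By Lemma 6.2 and (11), the total variation distance is at most

$$o(1)+C\varepsilon\Big(n\rho^{L/2}+n\tau(\rho)\sum_AA^{2m(\ell-1)-L}\Big)\le C\varepsilon+o(1).$$

This proves Theorem 1. ∎

### 6.5 Proof of Lemma 6.1

The proof uses only (a), so it is valid with any point as the origin.

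Consider the $m+1$ disjoint intervals $[\beta R,R)$ with $R=\beta^ih_{m+1}$, $0\le i\le m$. At least one contains none of $|z_1|,\dots,|z_m|$. Fix the largest such $R$. The nonzero points of $\mathcal Z$ with norm below $R$ are $z_1,\dots,z_s$ for some $0\le s\le m$, and their norms are below $\beta R$.

Let $\hat z_j=z_j/|z_j|$, and let $o_1,\dots,o_m$ be the Gram–Schmidt orthonormalization of $\hat z_1,\dots,\hat z_m$. We will construct linear forms $\lambda_j$ with $\lambda_j(o_i)=0$ for $i<j$ and $\lambda_j(o_j)=1$. For a large constant $C'\ge2$, set

$$\mathcal D_A=\Big\{x:\ |\lambda_j(x)|\le\frac{C'A^2\rho^2}{(h_j\vee\rho)R^\gamma}\ \text{ for all }j\le m\Big\}.$$

The forms are unitriangular in an orthonormal basis, and $R\ge\beta^mh_{m+1}$. This gives the volume bound.

If $h_j\le2A\rho$, take $\lambda_j=\langle o_j,\cdot\rangle$. The $j$-th constraint then holds throughout $|x|\le A\rho$.

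If $h_j>2A\rho$, we construct $\lambda_j$ together with a function $v$ vanishing on $\mathcal Z$ such that

$$\|v\|\le\frac C{h_jR^\gamma},\qquad |v(x)-\lambda_j(x)|\le\frac{A^2\rho^2}{h_j}\quad\text{for }|x|\le A\rho. \tag{14}$$

For large $C'$, a point of this ball that violates the $j$-th constraint then has $|v(x)|>A\rho^2\|v\|$, as required.

*Case $j>s$.* Take $\lambda_j=\langle o_j,\cdot\rangle$, which vanishes at $0,z_1,\dots,z_{j-1}$. Cut it off at radius $h_j$ using (a). The result vanishes on $\mathcal Z$, equals $\lambda_j$ for $|x|\le A\rho$, and has $\|v\|\le Ch_j^{-1-\gamma}$. Since $h_j\ge R$, (14) follows.

*Case $j\le s$.* Here $h_j=|z_j|$. Let

$$P(x)=\langle\hat z_j,x\rangle\langle o_j,x\rangle/h_j .$$

Define $\lambda_j$ by $\lambda_j(z_i)=P(z_i)$ for $i\le s$ and $\lambda_j(z_i)=0$ for $s<i\le m$. We have $P(z_i)=0$ for $i<j$ and $P(z_j)=\langle o_j,z_j\rangle$, so $\lambda_j$ has the required triangular form.

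Also $|\lambda_j(\hat z_i)|\le\beta R/h_j$ for every $i\le m$. Cramer's rule therefore gives $|\nabla\lambda_j|\le CR/h_j$. So $\lambda_j-P$ vanishes at $0,z_1,\dots,z_s$ and is bounded by $CR^2/h_j$ on $|x|\le R$. Cut it off at radius $R$ using (a). Since $R>h_j>2A\rho$ and $|P(x)|\le|x|^2/h_j$, (14) follows. ∎

### 6.6 Proof of Lemma 6.2

The multivariate Mecke formula [14, Chapter 4] states that, for measurable $F\ge0$,

$$\mathbb E\sum_{\substack{x_0,\dots,x_r\in\mathcal X\\ \text{distinct}}}F\big(x_0,\dots,x_r,\mathcal X\setminus\{x_0,\dots,x_r\}\big)=\lambda^{r+1}\int\mathbb E\,F(x_0,\dots,x_r,\mathcal X)\,dx_0\cdots dx_r .$$

Let $z_1,z_2,\dots$ be the points of $\mathcal X$ in order of norm, let $z_0=0$, and let $\mathcal Z=\mathcal X\cup\{0\}$. By the formula and stationarity, the expected number of $A$-bad points is at most

$$Cn\,\mathbb E\Big[\mathbf 1\{|z_p|\le A\rho\}\,\min\big\{\operatorname{vol}\mathcal D_A(\mathcal Z),\,(A\rho)^m\big\}^r\Big]. \tag{15}$$

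If $p\ge m$, then $u=0$, and (15) is at most $Cn(A\rho)^{m(p+r)}=CA^{m(\ell-1)}n\tau(\rho)$.

Suppose $p<m$. By Lemma 6.1 and the choice of $\gamma$,

$$(\operatorname{vol}\mathcal D_A)^r\le C(A\rho)^{2mr}\,\beta^{-1/2}\,h_{m+1}^{-1/(2m)}\prod_{j\le m}(h_j\vee\rho)^{-r}.$$

The directions $\hat z_j$ are i.i.d. uniform and independent of the norms. The number $2\beta$ is the product of the distances from each direction to the span of the earlier ones. Given the earlier ones, each distance is below $s$ with probability at most $Cs$. Hence $\mathbb E\beta^{-1/2}\le C$.

The increment $|z_{m+1}|^m-|z_m|^m$ is exponential and independent of the earlier norms. Hence the conditional expectation of $h_{m+1}^{-1/(2m)}$ given those norms is at most $C$.

Finally, $(|z_1|,\dots,|z_m|)$ has density at most $C\prod_js_j^{m-1}e^{-s_j^m/C}$. Integrate $\prod_j(h_j\vee\rho)^{-r}$ against this bound. Each of the first $p$ variables is at most $A\rho$ and contributes at most $CA^m\rho^{m-r}$. Each of the other $u$ variables contributes at most $C(\rho^{m-r}+\Lambda(\rho)+1)\le C\Lambda(\rho)$. So (15) is at most

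$$Cn\,A^{2mr+mp}\rho^{2mr+(m-r)p}\Lambda(\rho)^u\le CA^{2m(\ell-1)}\,n\tau(\rho),$$

because $2mr+(m-r)p=m(\ell-1)+ru$. ∎

## 7 Proof of Theorem 2

By the Arzelà–Ascoli theorem and the tail bound, every class $\Psi_M$ is compact in the uniform norm. By dominated convergence, $\mu(x)$, $T_{x,t}$ and $H_\alpha$ are continuous on it. Compactness shows that the finite set $E$ of Section 3.2 exists. It also reduces the theorem to consistency along an arbitrary sequence $(\psi_n,g_n,\sigma_n)$ with $\sigma_n\ge s_n$ and $\psi_n\to\psi$ uniformly.

Let $\mu$ be the marginal of $\psi$. Dominated convergence gives

$$\psi_n(x_n,\cdot)\to\psi(x,\cdot)\ \text{ in }L^1(\mathbb R^q)\qquad\text{whenever }x_n\to x. \tag{16}$$

In particular, $\widehat\mu(x)\to\mu(x)$ in probability for each $x$.

### 7.1 Proof of consistency

**The scale.** With probability tending to one, the selected point $x\in E$ has $\mu(x)$ bounded below by a positive constant depending only on the class. At such a point, the tail bound shows that the limit law in Lemma 3.1 has a bounded density and is tight, uniformly over the class. Hence $C_1^{-1}\le\widehat\sigma/\sigma_n\le C_1$ with probability tending to one, where $C_1$ depends only on the class and the fixed $t$.

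Let $\widetilde\psi_n$ be the density obtained from $\psi_n$ by multiplying the noise by $\sigma_n/\widehat\sigma$. Choose $M'$ so that $\widetilde\psi_n\in\Psi_{M'}$ on the event above. Then

$$H_\alpha(f_{\psi_n,g_n,\sigma_n})=H_\alpha(\widetilde\psi_n)+q\log\widehat\sigma. \tag{17}$$

**The spectrum.** Weak convergence implies locally uniform convergence of characteristic functions. So if $\mu(x)>0$, Lemma 3.1 gives $\widehat T_{x,t}-T_{x,t}(\widetilde\psi_n)\to0$ in probability. If $\mu(x)=0$, both terms tend to zero. All these terms are uniformly bounded. The definition of $\widehat\psi$ and the triangle inequality therefore give

$$\sum_i2^{-i}\,|T_i(\widehat\psi)-T_i(\widetilde\psi_n)|\to0\quad\text{in probability}. \tag{18}$$

**Identification.** For any $\psi\in\Psi_{M'}$, the values $T_i(\psi)$ determine $T_{x,t}(\psi)$ for all $(x,t)$, by continuity. As a function of $t_1,\dots,t_{\ell-1}$, the spectrum is the Fourier transform of the continuous integrable function

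$$(y_1,\dots,y_{\ell-1})\mapsto\int\psi(x,y)\prod_{j<\ell}\psi(x,y+y_j)\,dy .$$

Evaluating this function at zero and integrating over $x$ gives $J_\ell(\psi)$.

If all $\ell$ are used, we obtain all moments of the bounded variable $\psi(Z)$, where $Z\sim\psi$. These determine its law, and hence $J_\alpha(\psi)=\mathbb E\,\psi(Z)^{\alpha-1}$.

In both cases, $H_\alpha$ is a continuous function on the compact set $\Psi_{M'}$ that is determined by the continuous functions $T_i$. Thus (18) forces $H_\alpha(\widehat\psi)-H_\alpha(\widetilde\psi_n)\to0$ in probability. Together with (9) and (17), this proves Theorem 2. ∎

### 7.2 Proof of Lemma 3.1

Constants here may depend on $t$ and $\mu(x)$.

**Cancellation of $g$.** For a good tuple, (8) gives $|z_i|\le C\rho$ for $i\le r$, and

$$\sum_jc_j=0,\qquad\sum_jc_j\otimes z_j=0,\qquad|c_j-t_j|\le C\delta,\qquad\sum_j|c_j|\,|z_j|^2\le C\rho^2 .$$

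Taylor expansion of $g_n$ at $X_\ell$ gives $|\sum_jc_j\cdot g_n(X_j)|\le C\rho^2n^{-2/m}$, which is $o(\sigma_n)$ by (7). So $W/\sigma_n=\sum_jc_j\cdot\xi_j+o(1)$.

Given the design, contrasts from different cells are independent. By (16) and $|c_j-t_j|\le C\delta$, the conditional laws of $W/\sigma_n$ converge weakly to the stated limit, uniformly over usable cells. By the law of large numbers, it remains to show that the number of usable cells tends to infinity in probability.

**Counting good tuples.** Fix the $z_j$ with $j>r$. By (8), each $z_i$ with $i\le r$ ranges over a parallelepiped of volume

$$\big|\det(z_j/|z_j|)_{j\in I}\big|\ \prod_{j\in I}\frac{2\delta\rho^2|z_j|}{(|z_j|\vee\rho)^2}.$$

Raise this to the power $r$ and integrate in polar coordinates. The angular integral is a positive constant. Apart from constants and the factor $\delta^{rm}$, the radial integrals give:

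- $\rho^{m+r}$ for each of the $m-u$ indices of $I$ below $\ell$;
- $\rho^{2r}\Lambda(\rho)$ for each of the $u$ indices above $\ell$;
- $\rho^m$ for each of the other $p-(m-u)$ indices with $r<j<\ell$.

The good tuples with a given base point therefore have volume of order

$$\delta^{rm}\rho^{mp+r(m-u)+2ru}\Lambda(\rho)^u=\delta^{rm}\tau(\rho).$$

In magnified coordinates a cell has side 3. For large $n$, it contains every good tuple whose base point lies in its central unit cube. By (16), the Poisson intensity on the cells is bounded above and below by positive constants. So the cells are usable independently, each with probability at least $\delta^{rm}\tau(\rho)/C$. There are at least $n\delta^m/C$ cells, and (7) completes the proof. ∎

## 8 Proof of Proposition 4.1

For a set $S$ of four samples, let $V(S)$ be the largest area of a triangle with vertices in $S$. Let $V_i$ be this area for the four nearest neighbors of sample $i$.

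The $k$-LNN estimate of [1] satisfies

$$\widehat f_i\le\frac{S_{0,i}}{2\pi n\sqrt{\det\mathrm{Cov}_i}} .$$

Here $\mathrm{Cov}_i$ is the weighted covariance of the neighbors, and $S_{0,i}\le\lceil\log n\rceil$ is their total weight. Each of the four nearest neighbors has weight at least $e^{-1/2}$. By the Cauchy–Binet formula, $\det\mathrm{Cov}_i$ is a sum over triples, each term being the product of the three normalized weights and $(2\cdot\text{area})^2$. Hence

$$\widehat f_i\le\frac{C\log^{5/2}n}{nV_i}. \tag{19}$$

The KDE estimate also satisfies (19), since $V_i$ is at most $\pi$ times the squared bandwidth.

Suppose $V(S)\le v\le\frac12$, and let $h$ be the horizontal distance between the leftmost and rightmost points of $S$. Each of the other two points lies horizontally between them, and within vertical distance $2v/h$ of their chord.

For any affine function $a$, the set $\{x:|x^2/2-a(x)|\le e\}$ has length at most $C\sqrt e$. Condition on the two endpoints and on the noise of the other two points. Each of those points then meets the two requirements with probability at most $C\min(h,\sqrt{v/h})$. Therefore, uniformly in $\sigma$,

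$$\mathbb E\,\#\{S:V(S)\le v\}\le Cn^4\int_0^1\min(h^2,v/h)\,dh\le Cn^4v\log(1/v).$$

With probability tending to one, no set has $V(S)\le n^{-5}$. A dyadic decomposition shows that the sum of $1/V(S)$ over the sets with $n^{-5}<V(S)\le n^{-3}$ has expectation at most $Cn^4\log^2n$.

In the plane, a sample is the nearest neighbor of at most six others. So each $S$ is the set of four nearest neighbors of at most 24 samples. The samples with $V_i>n^{-3}$ contribute at most $n^4$ to $\sum_i1/V_i$. Thus $\sum_i1/V_i=O_P(n^4\log^2n)$, and (19) gives $\widehat J_2=O_P(n^2\log^{9/2}n)$. The last assertion follows from $J_2(f_{\psi,g,\sigma})=J_2(\psi)/\sigma$. ∎
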